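# Push-Sum with Lost Messages: the Error in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-Sum computes an exact average over a network using one-way messages. If messages are lost without notice, the nodes still agree, but on a random value. Its error has been analyzed for two nodes. We treat networks of any size. The lossy algorithm can be viewed as a variant of Borkar and Mathkar's PageRank scheme, with the delivery probability as the damping factor. For regular networks of growing degree, the error vanishes when the loss probability is below $2\ln2/(1+\ln2)$ and persists when it is above. Expanders and grids of dimension at least three tolerate a fixed small loss probability. Symmetric networks of at most quadratic growth, such as rings and planar grids, tolerate none.

**Key words:** Push-Sum, Packet Loss, Split Sampling, Lyapunov Functions, Phase Transition

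## 1 Introduction

Distributed averaging is a basic step in estimation and optimization over networks. When communication is one-way, a standard method is the Push-Sum algorithm of Kempe, Dobra and Gehrke [17]; see also [1], [20]. Each node holds a sum and a weight, sends half of both to a random neighbor, and uses their ratio as its estimate. The method is exact because the total sum and total weight are conserved.

A lost message destroys this conservation. It can be repaired by keeping running totals for each neighbor [12], at the cost of extra state. For the unmodified algorithm, Gerencsér and Hendrickx [10] showed that the estimates still have a common limit and described its law implicitly. They bounded its error for two nodes and compared it with linear consensus. Later work identified the rate of convergence [9], [11]. To our knowledge, the size of the error in large networks has remained open. For linear consensus, Frasca and Hendrickx [8] showed that the error vanishes as the network grows, despite losses. We ask whether the same holds for Push-Sum.

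A related algorithm is the reinforcement learning scheme of Borkar and Mathkar [3] for PageRank. It performs left multiplication by a stochastic matrix through *split sampling*. Independent pairs $(X,Y)$ are drawn, mass is removed at $X$, and a fraction $c$ of it is added at $Y$. Lossy Push-Sum is this scheme with step size $1/2$, no constant term, and the damping factor $c$ replaced by a coin of mean $c$. Both that analysis and ours separate the mean drift, governed by $cP-I$, from the noise, and use the $\ell_1$ norm as a Lyapunov function. In [3], decreasing steps remove the noise. Here it persists, and we measure it by comparing the $\ell_1$ norm with other homogeneous functions.

The answer depends on both the loss probability $p$ and the geometry. Above $p^*:=2\ln2/(1+\ln2)\approx0.819$, the error is bounded below on all large doubly stochastic networks. Below $p^*$, it vanishes on all regular graphs whose degree tends to infinity. On the complete graph we find its exponent, and a second transition at $p=2/3$. On grids, and more generally on large quotients of a vertex-transitive graph, a positive loss probability is tolerated exactly when the limiting graph is transient.

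The closest mathematical relatives are linear particle systems [13] and directed polymers, and several ideas come from there. The link between slow growth and concentration of mass appears in [5], [19]. The equation for $p^*$ is the usual criterion for cascades and polymers on trees [15], [7]. Our orders in one and two dimensions parallel those for lattice polymers [18], [2], and our use of a moment of order below two is suggested by [14]. Polymers on graphs of spectral dimension below two are treated in [6], [16] under heat kernel assumptions. These results do not cover the present model, and our proofs do not use them. In particular, Theorem 3 needs only an upper bound on volume growth.

Section 2 sets up the algorithm and proves three general error bounds. Section 3 sharpens them in two cases and compares Push-Sum with linear gossip. Section 4 applies them to standard networks, and Section 5 concludes.

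## 2 The Algorithm

Let $P$ be an irreducible, doubly stochastic $N\times N$ matrix, for instance the simple random walk on a connected regular graph. Put $L:=I-P$. Fix $p\in(0,1)$ and put $c:=1-p$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Constants $C$ may change from line to line and never depend on $N$.

At each step, independently of the past, draw $X_n$ uniformly, draw $Y_n$ from $P(X_n,\cdot)$, and draw an independent $\eta_n\in\{0,1\}$ with mean $c$. Update a row vector by
$$z_n(i)=z_{n-1}(i)+\tfrac12 z_{n-1}(X_n)\big(\eta_nI\{Y_n=i\}-I\{X_n=i\}\big).\tag{1}$$
Equivalently,
$$z_n=z_{n-1}A_n,\qquad A_n:=I+\tfrac12e_{X_n}(\eta_ne_{Y_n}-e_{X_n})^T.$$
Push-Sum runs (1) twice with the same samples, once from the inputs $u^T$ and once from $\mathbf 1^T$. With $\Phi_n:=A_1\cdots A_n$, the estimate at node $j$ is $\langle u,\Phi_ne_j\rangle/\langle\mathbf 1,\Phi_ne_j\rangle$.

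The normalized columns of $\Phi_n$ converge a.s. to a common probability vector $\tau$, as in [10]. Indeed, the cones spanned by the columns are nested, and no $A_n$ expands Hilbert's projective metric. Some finite word in the possible matrices has a strictly positive product, which contracts that metric by Birkhoff's theorem ([21], Chapter 3). This word occurs infinitely often.

Thus every estimate tends to $\langle u,\tau\rangle$. Define
$$R:=E\|\tau\|^2\in[1/N,1].$$
Suppose the inputs are independent of each other and of the samples, with a common mean and unit variance. Then $R$ is the mean square error of the output about that mean, and $R-1/N$ is its mean square error about the true average.

Split sampling makes the $A_n$ i.i.d., so we can pass from left to right multiplication. We have $\tau=A_1\tau'/\|A_1\tau'\|_1$, where $\tau'$ is a copy of $\tau$ independent of $A_1$. When $X_1=i$, the map $v\mapsto A_1v$ changes only $v(i)$, by
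$$\Delta_i:=\tfrac12\big(\eta\,v(Y)-v(i)\big),\qquad Y\sim P(i,\cdot).$$

Say that $F$ has *degree* $\theta$ if it is continuous on $\{v\ge0,\ v\ne0\}$ and $F(av)=a^\theta F(v)$ for $a>0$. Define its drift by
$$\mathcal DF(v):=\sum_iE\big[F(v+\Delta_ie_i)-F(v)\big].$$
The relation between $\tau$ and $\tau'$ gives
$$E\,\mathcal DF(\tau)=0\quad\text{for every }F\text{ of degree }0.\tag{2}$$

The vector of means $E\Delta_i$ is $\frac12(cP-I)v=-\frac p2v-\frac c2Lv$. For smooth $F$ of degree $\theta$, Taylor's formula and Euler's identity therefore give
$$\mathcal DF=-\frac{\theta p}2F-\frac c2\langle\nabla F,Lv\rangle+\frac12\sum_iE\big[\Delta_i^2\,\partial_i^2F(\tilde v_i)\big],\tag{3}$$
where $\tilde v_i$ lies between $v$ and $v+\Delta_ie_i$.

Set
$$M:=\|v\|_1,\qquad S:=\tfrac14\sum_{i,j}P(i,j)(v(i)-v(j))^2,\qquad V:=\sum_iE\Delta_i^2=cS+\tfrac p4\|v\|^2.$$
Double stochasticity gives $V\le\|v\|^2/2$ and
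$$\mathcal DM=-\tfrac p2M,\qquad \mathcal DM^2=-pM^2+V,\qquad \mathcal D\|v\|^2=-cS-\tfrac{3p}4\|v\|^2.\tag{4}$$
On the simplex $\{M=1\}$ we have $|\Delta_i|\le1/2$.

**Lemma 1:**

(a) Let $W$ have degree $\theta>1$. Suppose that on the simplex $1\le W\le w$ and $\mathcal DW\le-\frac{\theta p}2W-f+g$, with $f,g\ge0$ continuous. Then $Ef(\tau)\le w^{\theta/(\theta-1)}Eg(\tau)$.

(b) $EV(\tau)\le7pR$.

(c) If $\Psi>0$ has degree $\theta>0$ and $\mathcal D\Psi\le-(\frac{\theta p}2+\gamma)\Psi$, then $R\ge\gamma/(7\theta p)$.

**Proof:** (a) Put $a:=\theta/(\theta-1)$. The function $F:=M^aW^{1-a}$ has degree $0$ and is convex in the pair $(M,W)$. Since $(a-1)\theta=a$, on the simplex
$$\mathcal DF\ge aW^{1-a}\mathcal DM-(a-1)W^{-a}\mathcal DW\ge(a-1)W^{-a}(f-g).\tag{5}$$
Now apply (2).

(b) Take $W:=M^2+2\|v\|^2$, a quadratic form of the kind used in [8]. By (4),
$$\mathcal DW=-pW-cS+\tfrac{3p}4\|v\|^2.$$
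Part (a) gives $cES(\tau)\le27pR/4$. Add $pR/4$.

(c) We have $\mathcal D\ln\Psi\le\mathcal D\Psi/\Psi$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we also have $\mathcal D\ln M\ge-p/2-V$ on the simplex. Applying (2) to $\ln\Psi-\theta\ln M$ gives $\gamma\le\theta EV(\tau)$. Use (b). $\Box$

To locate the threshold, define
$$\kappa(\theta):=(2-p)2^{-\theta}-1+\theta p/2.$$
This function is strictly convex, with $\kappa(1)=0$ and $\kappa(2)=(3p-2)/4$. The sign of $\kappa'(1)$ is that of $p-p^*$. For $p<p^*$ it has a second zero $\theta^*>1$, and it is negative exactly on $(1,\theta^*)$.

**Theorem 1:**

(i) If $p>p^*$, then $R$ is at least a positive constant depending only on $p$.

(ii) If $\theta>1$ and $\kappa(\theta)>0$, then $R\ge\kappa(\theta)N^{1-\theta}/(7\theta^2p)$.

(iii) If $1<\theta\le2$, $\kappa(\theta)<0$ and all entries of $P$ are at most $1/d$, then $R\le Cd^{1-\theta}$, where $C$ depends only on $p$ and $\theta$.

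In particular, on regular graphs of degree tending to infinity, $R\to0$ for $p<p^*$ and $\liminf R>0$ for $p>p^*$.

**Proof:** Let $U:=\sum_iv(i)^\theta$ and $\kappa:=\kappa(\theta)$. Direct calculation gives
$$\mathcal DU=\Big(\kappa-\frac{\theta p}2\Big)U+c\,2^{-\theta}\sum_{i,j}P(i,j)\Big[(v(i)+v(j))^\theta-v(i)^\theta-v(j)^\theta\Big].\tag{6}$$

(i) Choose $\theta\in(0,1)$ with $\kappa<0$. The bracket in (6) is nonpositive, so Lemma 1(c) applies with $\Psi=U$ and $\gamma=-\kappa$.

(ii) Now the bracket is nonnegative. Work on the simplex, and let $\delta_i$ be the change in $U$ caused by $\Delta_i$. Then $0\le\delta_i\Delta_i\le\theta\Delta_i^2$, and
$$(U+\delta_i)(1+\Delta_i)^{-\theta}\ge(U+\delta_i)(1-\theta\Delta_i).$$
Hence $\mathcal D(U/M^\theta)\ge\kappa U-\theta^2V$. Use (2), Lemma 1(b) and $U\ge N^{1-\theta}$.

(iii) For any $\theta>1$, the bracket is at most $C\big(v(i)^{\theta-1}v(j)+v(i)v(j)^{\theta-1}\big)$. On the simplex, $\|Pv\|_\theta^\theta\le\|Pv\|_\infty^{\theta-1}\le d^{1-\theta}$. By Hölder's inequality,
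$$\sum_iv(i)^{\theta-1}(Pv)(i)\le U^{1-1/\theta}(d^{1-\theta})^{1/\theta},$$
and the same holds for $P^T$. Whenever $\theta>1$ and $\kappa<0$, Young's inequality thus gives
$$\mathcal DU\le\Big(\frac\kappa2-\frac{\theta p}2\Big)U+Cd^{1-\theta}.\tag{7}$$

For $\theta\le2$, (3) gives $\mathcal DM^\theta\le-\theta p/2+2V$ on the simplex, where $2V\le\|v\|^2\le U$. So $W:=M^\theta+4U/|\kappa|$ satisfies
$$\mathcal DW\le-\tfrac{\theta p}2W-U+Cd^{1-\theta}.\tag{8}$$
Lemma 1(a) yields $R\le EU(\tau)\le Cd^{1-\theta}$. $\Box$

For sparse networks, what matters is how fast the mean dynamics spreads a point mass. Let
$$H_t:=e^{-tL},\qquad h(t):=\max_i\|H_te_i-\mathbf 1/N\|^2,\qquad h(\infty):=0.$$

**Theorem 2:** Let $T\in(0,\infty]$. If $\frac pc\int_0^Th(t)\,dt\le\frac1{900}$, then $R\le2/N+2h(T)$.

**Proof:** Put
$$g:=\int_0^Th(t)\,dt,\qquad \Pi:=I-\mathbf 1\mathbf 1^T/N,\qquad B:=\int_0^TH_t^T\,\Pi H_t\,dt.$$
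The matrix $B$ is positive semidefinite with diagonal at most $g$, so $|B(i,j)|\le g$. The function $F:=\langle v,Bv\rangle/M^2$ has degree $0$, and
$$|\partial_i^2F|=\big|2B(i,i)M^{-2}-8(Bv)(i)M^{-3}+6\langle v,Bv\rangle M^{-4}\big|\le16gM^{-2}.$$
For $v$ in the simplex, $M(\tilde v_i)\ge1/2$. The last term of (3) is therefore at most $32gV$.

Since $\mathbf 1^TL=0$, on the simplex we also have
$$\langle\nabla F,Lv\rangle=\langle v,(BL+L^TB)v\rangle=\|\Pi v\|^2-\|\Pi H_Tv\|^2\ge\|v\|^2-1/N-h(T).$$
By (2), (3) and Lemma 1(b),
$$R-1/N-h(T)\le448\,\frac pc\,gR\le R/2.\qquad\Box$$

We next show that slow spreading makes any loss harmful. Measure distance in the graph whose edges are the pairs with $P(i,j)>0$.

**Theorem 3:** Suppose $P$ is symmetric and every ball of radius $r\ge1$ contains at most $\Lambda r^2$ nodes. Then $R\ge e^{-C/p}$, where $C$ depends only on $\Lambda$.

**Proof:** We construct a function of degree $1/2$ to which Lemma 1(c) applies. For a sufficiently large $C_0=C_0(\Lambda)$, set
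$$\mu:=e^{-C_0/p},\qquad\epsilon:=\mu^{20},\qquad\sigma:=1/\ln(1/\mu)\le\tfrac12,\qquad\alpha:=\mu/50.$$

*Step 1: returns.* Fix $i$ and let $J:=\lfloor\frac14\log_2(1/\mu)\rfloor$. For $1\le l\le J$, let $f_l(j)$ be $2-2^{1-l}\operatorname{dist}(i,j)$, truncated to $[0,1]$. Put $f:=J^{-1}\sum_lf_l$.

Across any edge at most one $f_l$ changes, and it changes by at most $2^{1-l}$. Hence
$$\langle f,Lf\rangle\le2\Lambda/J,\qquad \mu\|f\|^2\le\mu\Lambda4^J\le\Lambda/J.$$
Since $f(i)=1$, Cauchy–Schwarz gives
$$\Gamma_i:=\int_0^\infty e^{-2\mu t}H_{2t}(i,i)\,dt=\tfrac12(\mu I+L)^{-1}(i,i)\ge\frac J{6\Lambda}\ge\frac{44e^2}p.\tag{9}$$

*Step 2: a local mass and a local norm.* Let $G:=(\epsilon I+L)^{-1}$. Its entries are positive, and entrywise $PG\le(1+\epsilon)G$ and $H_tG\le e^{\epsilon t}G$. Fix a node $z$ and put $k(i):=G(i,z)^\sigma$. Products and powers of vectors are taken entrywise. Then
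$$Pk\le(1+\epsilon)k,\qquad H_tk^2\le e^{\epsilon t}k^2,\qquad k(j)^2\ge e^{-\mu t}H_t(i,j)^{2\sigma}k(i)^2.\tag{10}$$
The first two follow from Jensen's inequality. The third follows from $H_t(j,i)G(i,z)\le e^{\epsilon t}G(j,z)$.

Define
$$B:=\alpha\int_0^\infty e^{-\mu t}H_t\operatorname{diag}(k^2)H_t\,dt,\qquad m:=\langle k,v\rangle,\qquad\nu:=\langle v,Bv\rangle^{1/2}.$$
The matrix $B$ is positive definite, has nonnegative entries, and satisfies
$$BL+LB=\alpha\operatorname{diag}(k^2)-\mu B.\tag{11}$$
From $(H_tv)^2\le H_tv^2$ and (10) we get $\nu^2\le\alpha\|kv\|^2/(\mu-\epsilon)$. Thus
$$\nu\le\|kv\|/5\le m/5.\tag{12}$$

Now use (10) and Jensen's inequality twice, first in $j$ and then in $t$:
$$\frac{B(i,i)}{\alpha k(i)^2}\ge\int_0^\infty e^{-2\mu t}\sum_jH_t(i,j)^{2+2\sigma}dt\ge\int_0^\infty e^{-2\mu t}H_{2t}(i,i)^{1+2\sigma}dt\ge\Gamma_i(2\mu\Gamma_i)^{2\sigma}.$$
Since $\mu^{2\sigma}=e^{-2}$, (9) gives
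$$B(i,i)\ge44\,\alpha k(i)^2/p.\tag{13}$$

*Step 3: the local drift.* Let $\psi:=\sqrt m-\nu^{3/2}/m$. It has degree $1/2$, and $0<\psi\le\sqrt m$ by (12).

Write $\beta:=B(i,i)^{1/2}$. Then $0\le\partial_i\nu\le\beta$ and $\partial_i^2\nu=(\beta^2-(\partial_i\nu)^2)/\nu$. It follows that $\partial_i^2\nu^{3/2}\ge\frac34\beta^2\nu^{-1/2}$. With $x:=\beta\nu^{-1/4}m^{-1/2}$ and $y:=k(i)\nu^{3/4}m^{-3/2}$,
$$\partial_i^2(\nu^{3/2}/m)\ge\tfrac34x^2-3xy+2y^2\ge\tfrac14x^2-\tfrac52y^2.$$
By (12), $\frac52y^2\le\frac14k(i)^2m^{-3/2}=-\partial_i^2\sqrt m$. Therefore
$$\partial_i^2\psi\le-\frac{B(i,i)}{4\nu^{1/2}m}.$$

In the last term of (3), delivered messages thus contribute at most zero. A lost message has $\Delta_i=-v(i)/2$, and both $m$ and $\nu$ decrease along the corresponding segment. By (13), that term is at most
$$-\frac p{32}\,\frac{\sum_iB(i,i)v(i)^2}{\nu^{1/2}m}\le-\frac{11}8\,\frac{\alpha\|kv\|^2}{\nu^{1/2}m}.$$

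For the middle term of (3), note that
$$\nabla\psi=\psi_mk-\frac{3Bv}{2\nu^{1/2}m},\qquad 0<\psi_m:=\frac1{2\sqrt m}+\frac{\nu^{3/2}}{m^2}\le\frac1{\sqrt m}.$$
By (10) and (11),
$$-\frac c2\langle\nabla\psi,Lv\rangle\le\epsilon\sqrt m+\frac38\,\frac{\alpha\|kv\|^2}{\nu^{1/2}m}.$$
Adding these bounds and using $\nu\le\|kv\|$, we obtain
$$\mathcal D\psi\le-\frac p4\psi+\epsilon\sqrt m-\alpha\frac{\|kv\|^{3/2}}m.\tag{14}$$

*Step 4: summing over $z$.* Restore the subscript $z$. Put $r:=\mu^{-12}$, and let $b_z$ be the part of $m_z$ contributed by nodes within distance $r$ of $z$. By Cauchy–Schwarz, $\|k_zv\|^2\ge b_z^2/(\Lambda r^2)$.

The Carne–Varopoulos bound [4] states that $P^l(i,z)\le2e^{-s^2/(2l)}$ for symmetric stochastic $P$, where $s=\operatorname{dist}(i,z)$. For $s\ge1$ it gives
$$G(i,z)\le2\sum_{l\ge1}e^{-\epsilon l/2-s^2/(2l)}\le\frac8\epsilon\,e^{-s\sqrt{\epsilon/2}}.$$
Consequently, for each $i$,
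$$\sum_{z:\,\operatorname{dist}(i,z)>r}k_z(i)^{1/2}\le(8/\epsilon)^{\sigma/2}\sum_{s>r}\Lambda s^2e^{-\sigma s\sqrt{\epsilon/8}}\le\frac14.$$
The last inequality holds for large $C_0$, because $\sigma r\sqrt\epsilon=\mu^{-2}/\ln(1/\mu)$.

Also $k_z(z)\ge(1+\epsilon)^{-\sigma}\ge1/4$, so $\sqrt{m_z}\ge\frac12\sqrt{v(z)}$. By subadditivity of the square root,
$$\sum_z\sqrt{m_z-b_z}\le\frac14\sum_i\sqrt{v(i)}\le\frac12\sum_z\sqrt{m_z}.$$
Hence $\sum_z\sqrt{b_z}\ge\frac12\sum_z\sqrt{m_z}$. Hölder's inequality now gives
$$\sum_z\frac{b_z^{3/2}}{m_z}\ge\frac{(\sum_z\sqrt{b_z})^3}{(\sum_z\sqrt{m_z})^2}\ge\frac18\sum_z\sqrt{m_z}.$$

Finally, $\frac\alpha8(\Lambda r^2)^{-3/4}=\mu^{19}/(400\Lambda^{3/4})\ge2\epsilon$ for large $C_0$. Summing (14), we find that $\Psi:=\sum_z\psi_z$ satisfies $\mathcal D\Psi\le-(p/4+\epsilon)\Psi$. Lemma 1(c) gives $R\ge2\epsilon/(7p)\ge e^{-C/p}$. $\Box$

## 3 Remarks

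**1.** On the complete graph with fixed $p<2/3$, the leading constant can be found:
$$NR\to\frac{2-2p}{2-3p}.\tag{15}$$

Let $q:=\|v\|^2/M^2$. Expanding $(1+\Delta_i)^{-2}$ and using (4), we have on the simplex
$$\mathcal Dq=-cS+\frac p4q+O(q^{3/2}),\qquad S=\frac{Nq-1}{2(N-1)}.$$
By (2), the limit (15) follows once $Eq(\tau)^{3/2}=o(1/N)$. Theorem 1(iii) gives $R=O(1/N)$. It therefore suffices to show that $\Pr(q(\tau)>9\zeta)=o(1/N)$ for every small fixed $\zeta>0$.

Choose $\theta>2$ with $\kappa:=\kappa(\theta)<0$, and put $F:=U/M^\theta$. On the simplex,
$$(1+\Delta_i)^{-\theta}\le1-\theta\Delta_i+C\Delta_i^2,\qquad\delta_i\Delta_i\ge0,\qquad\delta_i\le U.$$
With (7), these give $\mathcal DF\le(\kappa/2+Cq)U+CN^{1-\theta}$. Since $q^{\theta-1}\le U\le q$, there is a constant $u_0>0$ such that $\mathcal DF\le\kappa U/4+CN^{1-\theta}$ when $U<u_0$.

The drift of $\min(F,u_0)$ obeys the same bound there, and is nonpositive elsewhere. By (2), $E[U;\,U<u_0]=O(N^{1-\theta})$. For $9\zeta<u_0$ this implies
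$$\Pr(\zeta/9\le q(\tau)\le9\zeta)=O(N^{1-\theta}).\tag{16}$$

Next take $F_1:=1/(1+K\max(q,\zeta))$, with $K:=4/|\kappa(2)|$. One step changes $q$ by a factor of at most $9$, so $\mathcal DF_1=0$ when $q<\zeta/9$. When $q>9\zeta$, (5) and (8) with exponent $2$ bound $\mathcal DF_1$ below by a positive constant, for large $N$. Everywhere on the simplex, $|\mathcal DF_1|\le C\sum_iE|\Delta_i|\le C$. Thus (2) and (16) give $\Pr(q(\tau)>9\zeta)=O(N^{1-\theta})$, which proves (15).

**2.** For the simple random walk on a ring, Theorem 3 improves to $R\ge p/C$.

Let $r:=\lceil C_1/p\rceil$, with $C_1$ a large constant. If $N<r$, the bound $R\ge1/N$ suffices. Otherwise, reading indices modulo $N$, put
$$m_z=\langle k_z,v\rangle:=\sum_{j\in\mathbb Z}e^{-|j|/r}v(z+j),\qquad b_z:=\sum_{0\le j<r}v(z+j).$$
Then $Pk_z\le(1+r^{-2})k_z$ and $\|k_zv\|^2\ge b_z^2/(e^2r)$. Keeping only lost messages in the last term of (3), we get
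$$\mathcal D\sqrt{m_z}\le\Big(-\frac p4+\frac1{r^2}\Big)\sqrt{m_z}-\frac p{32e^2r}\,\frac{b_z^2}{m_z^{3/2}}.$$

Since $m_z\le\sum_{l\in\mathbb Z}e^{1-|l|}b_{z+lr}$, the function $\Psi:=\sum_z\sqrt{m_z}$ is at most $C\sum_z\sqrt{b_z}$. Hölder's inequality gives
$$\sum_zb_z^2m_z^{-3/2}\ge\Big(\sum_z\sqrt{b_z}\Big)^4\Big/\Psi^3\ge\Psi/C.$$
For large $C_1$, Lemma 1(c) therefore applies with $\gamma=r^{-2}$, and the claim follows.

**3.** Linear gossip can use the same messages: the receiver moves halfway toward the sender's value, and a lost message has no effect. After discarding lost steps, this is the iteration $v\mapsto Av$ with $p=0$ and $P^T$ in place of $P$. By (4), $M^2+\|v\|^2$ is then a bounded martingale; compare [8]. Starting from each $e_i$ shows that the analogue of $R$ is exactly $2/(N+1)$.

By (15), the errors of the two methods on a large complete graph cross at $p=1/2$, with Push-Sum better below that value. On a large ring or planar grid, linear gossip is better for every fixed $p>0$.

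## 4 Examples

We apply the results to simple random walks on standard graphs. The entries below are proved bounds, not simulations.

On the $k$-dimensional torus with equal sides, the Fourier expansion of $H_t$ gives $h(t)\le C_k(1+t)^{-k/2}$. In Theorem 2, take $T=(Cp)^{-2}$ for $k=1$, $T=e^{1/(Cp)}-1$ for $k=2$, and $T=\infty$ for $k\ge3$. For $k\le2$ we may assume $p\le1/2$, since the upper bounds are otherwise trivial. On an expander with spectral gap $\lambda$, we have $h(t)\le e^{-2\lambda t}$, so $T=\infty$ is allowed when $p/c\le\lambda/450$.

| Network | Loss probability | Error $R$ |
|---|---|---|
| Complete graph | $p<2/3$ | $(1+o(1))\dfrac{2-2p}{(2-3p)N}$ |
| Complete graph | $2/3\le p<p^*$ | $N^{1-\theta^*+o(1)}$ |
| Any doubly stochastic network | $p>p^*$ | $\Theta(1)$ |
| Ring | all $p$ | $\Theta(p+1/N)$ |
| Two-dimensional torus | all $p$ | between $e^{-C/p}$ and $2/N+Ce^{-1/(Cp)}$ |
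| Torus with $k\ge3$, or expander | small fixed $p$ | between $1/N$ and $2/N$ |

Theorem 3 also covers every symmetric network in the plane with bounded node density and bounded transmission range.

The tori illustrate a general dichotomy. Let $\mathbb G$ be an infinite, connected, vertex-transitive graph of finite degree. Take a sequence of finite graphs covered by $\mathbb G$, where the covering maps are injective on balls of radius tending to infinity. Then *$R\to0$ for some $p>0$ if and only if $\mathbb G$ is transient.*

Indeed, a recurrent vertex-transitive graph has at most quadratic growth ([22], Section 5). Its quotients inherit this bound, so Theorem 3 applies. If $\mathbb G$ is transient, fix a vertex $o$ and choose $p$ with
$$\frac pc\int_0^\infty H^{\mathbb G}_{2t}(o,o)\,dt<\frac1{900}.$$
Return probabilities on the quotients converge to those on $\mathbb G$, uniformly on bounded time intervals. For every finite $T$, Theorem 2 then gives $\limsup R\le2H^{\mathbb G}_{2T}(o,o)$. Let $T\to\infty$.

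## 5 Conclusions

We close with three observations.

1. Unlike linear gossip, Push-Sum is not always protected against message loss by the size of the network. For growing degree, the dividing line is $p^*$. For quotients of a fixed vertex-transitive graph and small $p$, it is transience.

2. All the bounds on $R$ come from identity (2). Split sampling lets us replace the left multiplication performed by the nodes with a right multiplication whose normalized stationary state is exactly the vector of output weights.

3. Some questions remain. We have assumed that $P$ is doubly stochastic, and the constants in the two-dimensional exponents do not match. At $p=p^*$, Theorem 1(ii) with $\theta=1+1/\ln N$ gives $R\ge1/(C\ln^2N)$, but we have not determined whether $R\to0$ there on the complete graph.

## References

[1] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, M. Vetterli, Weighted gossip: distributed averaging using non-doubly stochastic matrices, *Proc. IEEE ISIT*, 2010.

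[2] Q. Berger, H. Lacoin, The high-temperature behavior for the directed polymer in dimension 1+2, *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017.

[3] V. S. Borkar, A. S. Mathkar, Reinforcement learning for matrix computations: PageRank as an example, arXiv:1311.2889, 2013.

[4] T. K. Carne, A transmutation formula for Markov chains, *Bull. Sci. Math.* 109, 1985.

[5] F. Comets, T. Shiga, N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, *Bernoulli* 9, 2003.

[6] C. Cosco, I. Seroussi, O. Zeitouni, Directed polymers on infinite graphs, *Comm. Math. Phys.* 386, 2021.

[7] B. Derrida, H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, *J. Stat. Phys.* 51, 1988.

[8] P. Frasca, J. M. Hendrickx, On the mean square error of randomized averaging algorithms, *Automatica* 49, 2013; and Large network consensus is robust to packet losses and interferences, *Proc. European Control Conference*, 2013.

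[9] B. Gerencsér, L. Gerencsér, Tight bounds on the convergence rate of generalized ratio consensus algorithms, *IEEE Trans. Automat. Control* 67, 2022.

[10] B. Gerencsér, J. M. Hendrickx, Push-sum with transmission failures, *IEEE Trans. Automat. Control* 64, 2019.

[11] B. Gerencsér, L. Szemerédi, Convergence rate analysis of ratio consensus algorithms with column-allowable matrices, arXiv:2605.28455, 2026.

[12] C. N. Hadjicostis, N. H. Vaidya, A. D. Domínguez-García, Robust distributed average consensus via exchange of running sums, *IEEE Trans. Automat. Control* 61, 2016.

[13] R. Holley, T. M. Liggett, Generalized potlatch and smoothing processes, *Z. Wahrsch. Verw. Gebiete* 55, 1981.

[14] S. Junk, H. Lacoin, Strong disorder and very strong disorder are equivalent for directed polymers, arXiv preprint, 2024.

[15] J.-P. Kahane, J. Peyrière, Sur certaines martingales de Benoit Mandelbrot, *Adv. Math.* 22, 1976.

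[16] N. Kajino, K. Konishi, M. Nakashima, Two-sided bounds on free energy of directed polymers on strongly recurrent graphs, arXiv preprint, 2020.

[17] D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, *Proc. IEEE FOCS*, 2003.

[18] H. Lacoin, New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, *Comm. Math. Phys.* 294, 2010.

[19] Y. Nagahata, N. Yoshida, Localization for a class of linear systems, *Electron. J. Probab.* 15, 2010.

[20] A. Nedić, A. Olshevsky, Distributed optimization over time-varying directed graphs, *IEEE Trans. Automat. Control* 60, 2015.

[21] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.

[22] W. Woess, *Random Walks on Infinite Graphs and Groups*, Cambridge University Press, 2000.
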